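# Two-sample inference for dispersion operators with arbitrarily many components

Claude

*Autonomous unpublished manuscript*

## Summary

The test of Kraus & Panaretos (2012) for equality of two dispersion operators has a chi-squared limit when the number $L$ of projections is fixed, and its statistic does not exist once $L$ exceeds the sample size. We show that a blockwise, cross-centred version needs no restriction on $L$. Its distribution is approximated by that of a Gaussian quadratic form, and its size and power under sign-flip calibration by those of the corresponding Gaussian test. The error bounds are uniform over alternatives and over weight operators, of finite or infinite rank, chosen independently of the data. With exact studentization the approximating law is chi-squared for every $L$. We assume a smooth loss, nonsingular Hessians, moments of order $p>2$ for the scores and inverse residual norms, and a moment equivalence condition on one-dimensional projections. For the spatial dispersion these assumptions hold for a class of scale mixtures that need not have a mean. At symmetric laws satisfying them, the resulting detection rate $L^{1/4}n^{-1/2}$ for the spatial dispersion is optimal for all $L\le n^2$.

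*Some key words*: Cross-fitting; Dispersion operator; Functional data; M-estimation; Minimax testing; Randomization test; Spectral truncation.

## 1. Introduction

Two populations of curves may differ in their second-order structure only at frequencies that carry little of the total variation. A test confined to a few principal components can miss such a difference altogether, and a test based on the Hilbert–Schmidt norm gives it very little weight. To detect it one must standardize many small components. The usual asymptotic theory is then of little help, because a remainder that is negligible in the Hilbert–Schmidt norm need not be negligible after standardization.

For covariance operators, tests with a fixed number of components were developed by Panaretos et al. (2010) and Fremdt et al. (2013), and tests based on the Hilbert–Schmidt norm by Paparoditis & Sapatinas (2016) and Boente et al. (2018). Kraus & Panaretos (2012) replaced the covariance by an M-functional, the dispersion operator, whose spatial version needs no moments. Their Theorem 1 gives a $\chi^2_L$ null limit for a score statistic built from a fixed number $L$ of convergent projections. Cardot & Godichon-Baggioni (2017) studied recursive estimation of the spatial dispersion, and Boente et al. (2019) gave an unweighted test for spatial sign covariance operators. The closest work on growing truncation that we know of is by Zhou et al. (2025), who treat the ordinary covariance of zero-mean curves, possibly observed with noise. Under eighth moments, and eigenvalues of order $k^{-a}$ with matching gaps, their chi-squared approximation allows a number of components up to about $n^{1/(2a+6)}$.

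In this paper the restriction on the number of components is removed. Theorem 1 bounds the error of a Gaussian approximation for a quadratic statistic with an arbitrary weight operator. The bound does not involve the rank or conditioning of the weight, the eigenvalue gaps, the dimension of the space or the ratio of the sample sizes, and it holds under alternatives as well as under the null hypothesis. The key step is Proposition 2. It gives a linear expansion of a modified empirical dispersion operator whose remainder is small in every direction, relative to a seminorm adapted to that direction. Theorem 2 shows that, for the spatial dispersion at symmetric laws, the resulting power is of the best possible order.

Several ingredients are borrowed. Comparing spreads through subgroups goes back to Box (1953), and sign changes of group estimates were studied by Canay et al. (2017). Deleting diagonal terms is due to Bai & Saranadasa (1996) and Chen & Qin (2010). Approximations for arbitrary spectra were obtained by Wang & Xu (2022) for sample means, with a randomization calibration, and by Huang et al. (2023) for U-statistics. Kim & Ramdas (2024) used sample splitting for dimension-agnostic inference, and Hagrass et al. (2024) studied spectrally regularized kernel tests. Estimating nuisance parameters on separate subsamples follows Newey & Robins (2018). What is new here is a theory, uniform in the weight, for an implicitly defined operator with an estimated centre.

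The extension has a price. The statistic of Kraus & Panaretos (2012) is modified, the loss has one more derivative, and slightly more than two inverse moments are assumed where they assume one. For unrestricted $L$, a data-driven weight must come from a pilot sample, except in the setting of Proposition 3. The exponents in our bounds are small, and we make no claim about numerical accuracy in small samples. Proofs are in the Appendix.

## 2. Second-order inference with an arbitrary weight

### 2·1. Dispersion operators

Let $\mathcal H$ be a separable Hilbert space and $\mathcal S$ the Hilbert space of self-adjoint Hilbert–Schmidt operators on $\mathcal H$. We write $\|\cdot\|$ for the norm of either space, $\|\cdot\|_q$ for the $L^q$ norm of a random element, and $f\odot g=(f\otimes g+g\otimes f)/2$.

Let $\rho$ be convex and strictly increasing on $[0,\infty)$ with $\rho(0)=0$, and put $w(t)=\rho'(t)/t$. For $X\sim\mathsf P$, the centre $\mu$ minimizes $E\{\rho(\|X-\mu\|)-\rho(\|X\|)\}$. With $Y=X-\mu$, the dispersion operator $\mathscr R\in\mathcal S$ minimizes $E\{\rho(\|Y\otimes Y-\mathscr R\|)-\rho(\|Y\|^2)\}$. The loss $\rho(t)=t^2$ gives the covariance and $\rho(t)=t$ the spatial dispersion. Write
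$$
Z=Y\otimes Y-\mathscr R,\quad r=\|Y\|,\quad s=\|Z\|,\quad v=w(r),\quad \omega=w(s),\quad u=vY,\quad \psi=\omega Z .
$$
With $y=E(\omega Y)$, the derivatives of the two estimating equations are
$$
\mathscr D=E\{vI+w'(r)\,Y\otimes Y/r\},\qquad \mathfrak D=E\{\omega I+w'(s)\,Z\otimes Z/s\},
$$
$$
\mathbb Dh=2y\odot h+2E\{w'(s)\langle Z,Y\odot h\rangle Z/s\}\quad(h\in\mathcal H).
$$
The influence functions of $\mu$ and $\mathscr R$ are $\eta=\mathscr D^{-1}u$ and $\xi=\mathfrak D^{-1}(\psi-\mathbb D\eta)$. Fix $p\in(2,3]$ and $\kappa\ge1$, and define the envelope
$$
\tau=1+1/r+(1+r)/s+(v+\omega)(1+r)+\omega s .
$$

**Condition 1.** The function $w$ is twice continuously differentiable on $(0,\infty)$, with $t|w'(t)|+t^2|w''(t)|\le\kappa w(t)$. Moreover, $E(u)=0$, $E(\psi)=0$, $E(\tau^p)\le\kappa$, $\mathscr D\ge\kappa^{-1}I$ and $\mathfrak D\ge\kappa^{-1}I$.

The requirement on $w$ admits all powers $\rho(t)=t^q$ with $q\ge1$, and the loss $(1+t^2)^{1/2}-1$. In the spatial case the remaining requirements are mild.

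**Proposition 1.** *Let $\rho(t)=t$. If $\mathsf P$ has no atoms, is not concentrated on a line, and satisfies $E(r^{-p})<\infty$, then for some $\kappa$ Condition 1 holds and $s\ge(1+r^2)/\kappa$ almost surely.*

Let $\Gamma=E\{(v^2+\omega^2)Y\otimes Y\}$, and define a seminorm on $\mathcal S$ by
$$
N(a)^2=E\langle\psi,a\rangle^2+\operatorname{tr}(\Gamma a\Gamma a).
$$
Let $\mathcal V$ be a closed subspace of $\mathcal S$ containing the directions to be tested.

**Condition 2.** For all $a\in\mathcal V$, $\;N(a)+\|\langle\xi,a\rangle\|_p\le\kappa\|\langle\xi,a\rangle\|_2$.

Given Condition 1, this holds for some $\kappa$ on any finite-dimensional $\mathcal V$ on which the covariance of $\xi$ is nonsingular. In §4 it is verified with $\mathcal V=\mathcal S$ for a class of infinite-dimensional models.

### 2·2. A cross-centred estimator

Divide a random sample $X_1,\dots,X_m$ from $\mathsf P$ into three parts $I_1,I_2,I_3$ of equal size. Let $\hat\mu$ and $\hat{\mathscr R}$ be the empirical centre and dispersion of the whole sample, and $\hat\mu_k$ the empirical centre of $I_k$. Ties between minimizers are resolved in a translation equivariant way. The estimating equation expresses $\hat{\mathscr R}$ as a weighted mean of the operators $(X_i-\hat\mu)\otimes(X_i-\hat\mu)$, with weights
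$$
\hat\omega_i=w\{\|(X_i-\hat\mu)\otimes(X_i-\hat\mu)-\hat{\mathscr R}\|\}.
$$
We retain the weights but centre the two factors on different parts of the sample:
$$
\tilde{\mathscr R}=\Big(\sum_{i=1}^m\hat\omega_i\Big)^{-1}\sum_{k=1}^3\sum_{i\in I_k}\hat\omega_i\,(X_i-\hat\mu_{k+1})\odot(X_i-\hat\mu_{k+2}), \tag{1}
$$
with indices taken modulo 3. If a weight is undefined, set $\tilde{\mathscr R}=\hat{\mathscr R}$. Let $\mathsf P_m$ denote the sample average, and put $\gamma=\gamma(m)=m^{-(p-2)/(4p)}$.

**Proposition 2.** *Under Condition 1 there are a constant $C=C(p,\kappa)$ and an event $\Omega$, determined by the sample, such that $\operatorname{pr}(\Omega)\ge1-C\gamma$ and, for every $a\in\mathcal S$,*
$$
E\big(1_\Omega\langle\tilde{\mathscr R}-\mathscr R-\mathsf P_m\xi,a\rangle^2\big)\le C\gamma^2N(a)^2/m .
$$

The event does not depend on $a$. The statement is false for $\hat{\mathscr R}$ itself. Indeed, take $\rho(t)=t^2$, Gaussian data with eigenpairs $(\lambda_k,\varphi_k)$, and $a=\sum_{k\le K}\lambda_k^{-1}\varphi_k\otimes\varphi_k$. The remainder for $\hat{\mathscr R}$ is then distributed as $-\chi^2_K/m$, while $N(a)^2$ is of order $K$, so the bound fails when $K/m\to\infty$.

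### 2·3. The two-sample test

Consider independent random samples of sizes $n_1,n_2$ from $\mathsf P_1,\mathsf P_2$, whose centres are unknown. Put $\delta=\mathscr R(\mathsf P_1)-\mathscr R(\mathsf P_2)$. The null hypothesis is $H_0:\delta=0$; the two laws may otherwise differ.

Split sample $j$ into $B\ge2$ blocks of size $m_j$, a multiple of 3. We take $n_j=Bm_j$, which requires discarding fewer than $3B$ curves from each sample. Let $D_b$ be the difference between the estimates (1) computed from the $b$th blocks of the two samples. For a bounded, self-adjoint, nonnegative weight operator $\mathfrak A$ on $\mathcal S$ and signs $\epsilon\in\{-1,1\}^B$, define
$$
Q(\epsilon)=\frac1{B(B-1)}\sum_{b\ne b'}\epsilon_b\epsilon_{b'}\langle D_b,\mathfrak AD_{b'}\rangle,\qquad Q=Q(1,\dots,1).
$$
The test rejects when $\hat\pi=\operatorname{pr}\{Q(\epsilon)\ge Q\mid\text{data}\}\le\alpha$, where $\epsilon$ is uniformly distributed and $0<\alpha<1$.

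The benchmark is the experiment in which one observes $\delta+G$, where $G$ is centred Gaussian with known covariance operator
$$
\Sigma=\operatorname{cov}_{\mathsf P_1}(\xi)/n_1+\operatorname{cov}_{\mathsf P_2}(\xi)/n_2 .
$$
Put
$$
Q^\circ_\delta=\langle\delta+G,\mathfrak A(\delta+G)\rangle-\operatorname{tr}(\mathfrak A\Sigma),\qquad \nu=\langle\delta,\mathfrak A\delta\rangle,\qquad\sigma^2=\operatorname{tr}\{(\mathfrak A\Sigma)^2\},
$$
and let $q_\alpha$ be the $1-\alpha$ quantile of $Q_0^\circ$. Finally, with $m=\min(m_1,m_2)$, let
$$
\Lambda=B^{1-p/2}+B\gamma(m).
$$
For instance, $\Lambda\to0$ for every $p$ if $B$ is of order $\log\min(n_1,n_2)$.

**Theorem 1.** *Let $\mathsf P_1$ and $\mathsf P_2$ satisfy Conditions 1 and 2 with the same $\rho,p,\kappa,\mathcal V$. Let $\mathfrak A$ be any nonrandom weight with range in $\mathcal V$ and $\sigma>0$. Then, whatever the value of $\delta$,*
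$$
\sup_t|\operatorname{pr}(Q\le t)-\operatorname{pr}(Q^\circ_\delta\le t)|\le C\Lambda^{1/7}, \tag{2}
$$
$$
|\operatorname{pr}(\hat\pi\le\alpha)-\operatorname{pr}(Q_\delta^\circ>q_\alpha)|\le C\Lambda^{c}. \tag{3}
$$
*Here $c>0$ is an absolute constant, and $C$ depends only on $p$ and $\kappa$ and, in (3), on $\alpha$.*

Under $H_0$, (3) says that the rejection probability is $\alpha+O(\Lambda^c)$. By conditioning, the theorem extends to weights computed from an independent pilot sample. The pilot may be a vanishing fraction of the data, and the level is maintained whether or not it estimates anything consistently.

To obtain the chi-squared form, take $\mathscr U_1,\dots,\mathscr U_L\in\mathcal V$ such that the matrix $W$ with entries $\langle\mathscr U_j,\Sigma\mathscr U_l\rangle$ is nonsingular. For a positive definite matrix $\hat W$, let
$$
\mathfrak A(\hat W)=\sum_{j,l=1}^L(\hat W^{-1})_{jl}\,\mathscr U_j\otimes\mathscr U_l .
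$$

**Corollary 1.** *Let the two laws satisfy the assumptions of Theorem 1, and let $L\ge1$ be arbitrary.*

(i) *If $\mathfrak A=\mathfrak A(W)$, the Kolmogorov distance between $Q+L$ and the noncentral $\chi^2_L$ distribution with noncentrality $\nu$ is at most $C\Lambda^{1/7}$.*

(ii) *Let $\mathfrak A=\mathfrak A(\hat W)$ with $\hat W$ independent of the samples, and let $\Xi=L^{-1}\operatorname{tr}\{(\hat W^{-1}W-I)^2\}$. Under $H_0$, the Kolmogorov distance between $Q+L$ and $\chi^2_L$ is at most $C\Lambda^{1/7}+CE\{\min(\Xi,1)^{1/5}\}$.*

(iii) *Let the laws and $\mathscr U_1,\dots,\mathscr U_L$ be fixed, let $n_1/(n_1+n_2)$ converge in $(0,1)$, and let $\Lambda\to0$. Suppose that a weight $\hat{\mathfrak A}$, computed from the samples themselves, satisfies $\|\hat{\mathfrak A}-\mathfrak A(W)\|_{\rm op}=o_p(n_1)$. Then $Q+L\to\chi^2_L$ in distribution under $H_0$.*

Part (iii) is the setting of Theorem 1 of Kraus & Panaretos (2012), with convergent estimated eigenfunctions and a consistent covariance estimate. Parts (i) and (ii) allow $L$ to grow at any rate. By contrast, the matrix inverted in their statistic has rank at most $n_1+n_2$. Chi-squared calibration requires $\hat W$ to be accurate on average over its spectrum, whereas sign-flip calibration does not.

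When the populations differ only in location and the design is balanced, the level is guaranteed in finite samples and no pilot is needed.

**Proposition 3.** *Let $n_1=n_2$ and let $\mathsf P_2$ be a translate of an arbitrary law $\mathsf P_1$. Centre each block at its own empirical centre. Let $\mathfrak A$ be any function of the centred blocks that is unchanged, for every $b$, when the $b$th blocks of the two samples are interchanged. Then $\operatorname{pr}(\hat\pi\le\alpha)\le\alpha$.*

This covers any number of eigenfunctions of the pooled dispersion of the block-centred curves.

## 3. A study of the power

The variable $Q_\delta^\circ$ has mean $\nu$ and variance at most $2\sigma^2+4\sigma\nu$. Hence, as $\Lambda\to0$, Theorem 1 shows that the power tends to one if $\nu/\sigma\to\infty$. By (A2) in the Appendix, it tends to $\alpha$ if $\nu/\sigma\to0$.

Take $n_1=n_2=n$ and $\mathfrak A=\mathfrak A(W)$. Then $\sigma=L^{1/2}$, and $(\nu/n)^{1/2}$ is the Mahalanobis length of the projected difference. The test therefore detects differences whose length is of larger order than $L^{1/4}n^{-1/2}$. No test improves on this order.

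**Theorem 2.** *Let $\rho(t)=t$ and $n_1=n_2=n$. Let $\mathsf P$ be symmetric about its centre and satisfy Conditions 1 and 2, with $s\ge1/\kappa$ almost surely. Let $\mathfrak A=\mathfrak A(W)$, where $W$ is computed at $(\mathsf P,\mathsf P)$. There is $\kappa'=\kappa'(p,\kappa)$ for which the following statements hold.*

(i) *For each $\beta>0$ there is $c_0=c_0(p,\kappa,\beta)>0$ with the following property. If $L\le n^2$, then for any test of level $\alpha$ at $(\mathsf P,\mathsf P)$ there is a law $\mathsf P'$, satisfying both conditions with constant $\kappa'$, such that at $(\mathsf P,\mathsf P')$ we have $\nu\ge c_0L^{1/2}$ and $\sigma\le\kappa'L^{1/2}$, and the power is at most $\alpha+\beta$.*

(ii) *If $L\to\infty$ and $L=o(n^2)$, there are laws $\mathsf P_n'$, satisfying both conditions with constant $\kappa'$, such that at $(\mathsf P,\mathsf P'_n)$ we have $\nu/\sigma\to\infty$ although $n^{1/2}\|\delta\|\to0$.*

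When $\Lambda\to0$, the alternatives in (ii) are detected with probability tending to one. For fixed $\mathsf P$, they leave every fixed weight allowed by Theorem 1 with asymptotic power $\alpha$, because then $\nu/\sigma=O(n\|\delta\|^2)$. This applies to any fixed truncation and, if $\mathcal V=\mathcal S$, to the Hilbert–Schmidt norm.

## 4. An illustration: scale mixtures

Consider curves of the form
$$
X=\mu+SX_0,\qquad X_0=\sum_{k=1}^\infty\lambda_k^{1/2}\beta_k\varphi_k, \tag{4}
$$
where the $\varphi_k$ are orthonormal, the $\lambda_k$ are positive and summable, and $S>0$ is independent of the $\beta_k$.

**Proposition 4.** *Let $\rho(t)=t$. In (4), let the $\beta_k$ be independent and symmetric, with unit variances and uniformly bounded densities. Suppose that $\sup_kE|\beta_k|^{2q}<\infty$ and $E(S^{-q})<\infty$ for some $q>2$. Then Conditions 1 and 2 hold with $\mathcal V=\mathcal S$, for some $p$ and $\kappa$.*

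The upper tail of $S$ is unrestricted, and the eigenvalues may have ties and any rate of decay. For Gaussian, Student and Cauchy processes of infinite rank, therefore, Theorem 1 applies to every weight with $\sigma>0$. Theorem 2 applies to these laws as well, by Proposition 1.

## Appendix

### Computation

Each block requires four empirical centres and one empirical dispersion, which can be found as in Kraus & Panaretos (2012). All values of $Q(\epsilon)$ then follow from the $B\times B$ matrix with entries $\langle D_b,\mathfrak AD_{b'}\rangle$. The Hessians need not be estimated. An untruncated choice of weight is $\mathfrak Aa=(\mathscr R_0+\lambda I)^{-1}a(\mathscr R_0+\lambda I)^{-1}$, where $\mathscr R_0\ge0$ is a pilot dispersion estimate and $\lambda>0$ is arbitrary.

### Technical material

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $p$ and $\kappa$, and on $\alpha$ where it appears. We use three standard inequalities.

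For independent centred real variables $T_i$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$
\Big\|\sum T_i\Big\|_p^2\le C\sum\|T_i\|_p^2. \tag{A1}
$$
If $T$ is a polynomial of degree at most two in Gaussian variables, or an $L^2$ limit of such polynomials, and $\operatorname{var}(T)\ge1$, then (Carbery & Wright, 2001)
$$
\sup_t\operatorname{pr}(|T-t|\le x)\le Cx^{1/2}. \tag{A2}
$$
If $g$ is uniform on the sphere of radius $\varepsilon$ in $\mathbb R^L$, and $F$ is odd with Lipschitz constant $\ell$, then concentration on the sphere (Ledoux, 2001) gives
$$
E\,e^{tF(g)}\le\exp(Ct^2\ell^2\varepsilon^2/L),\qquad E\{F(g)^2\}\le C\ell^2\varepsilon^2/L. \tag{A3}
$$

*Proof of Proposition 1.* Neither $Y$ nor $Y\otimes Y$ has atoms, so the objective functions are differentiable and $E(u)=0$, $E(\psi)=0$. If $\mathscr Rf=0$, then $E(\omega\langle Y,f\rangle^2)=\langle f,E(\psi)f\rangle=0$. Since $Y$ is not confined to a line, $\mathscr R$ has rank at least two. It is thus at a positive distance from the operators of rank at most one. As also $s\ge r^2-\|\mathscr R\|$, we obtain $s\ge(1+r^2)/\kappa$ for some $\kappa$, and $\tau$ is bounded by a multiple of $1+1/r$.

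We have $\mathscr D=E(v)I-E(v\,u\otimes u)$ with $\|u\|=1$. The subtracted operator is compact, so it attains its norm, which is less than $E(v)$ unless $Y$ lies on a line. The same argument applies to $\mathfrak D$ unless $Y\otimes Y$ lies on a line in $\mathcal S$. But a line through $f\otimes f$ and $g\otimes g$, with $f,g$ linearly independent, contains no other operator of rank at most one. That case is therefore excluded too. ∎

### The expansion in every direction

For $\theta=(h,\Delta)\in\mathcal H\times\mathcal S$, define the weight ratios
$$
g_1(\theta)=w(\|Y-h\|)/v,\qquad g_2(\theta)=w(\|Z-2Y\odot h+h\otimes h-\Delta\|)/\omega,
$$
and their linear parts
$$
\ell_1(\theta)=-\frac{w'(r)}{rv}\langle Y,h\rangle,\qquad\ell_2(\theta)=-\frac{w'(s)}{s\omega}\langle Z,\Delta+2Y\odot h\rangle .
$$
By Condition 1, $w$ changes by a bounded factor when its argument changes by a factor between $1/2$ and $2$. Hence the Hessian of $x\mapsto w(\|x\|)$ has norm at most $Cw(\|x_0\|)/\|x_0\|^2$ on $\|x-x_0\|\le\|x_0\|/2$. Taylor's theorem gives, for $j=1,2$,
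$$
|\ell_j(\theta)|\le C\tau\|\theta\|,\qquad|g_j(\theta)-1-\ell_j(\theta)|\le C\tau^2\|\theta\|^2\quad\text{if }\tau\|\theta\|\le1/4. \tag{A4}
$$

Put $K_1\theta=E\{\ell_1(\theta)u\}$, $K_2\theta=E\{\ell_2(\theta)\psi\}$ and $\iota=(\eta,\xi)$. The definitions in §2·1 read
$$
\mathscr Dh=E(v)h-K_1\theta,\qquad\mathfrak D\Delta+\mathbb Dh=E(\omega)\Delta+2y\odot h-K_2\theta,
$$
so that
$$
E(v)\eta=u+K_1\iota,\qquad E(\omega)\xi=\psi-2y\odot\eta+K_2\iota. \tag{A5}
$$
Condition 1 gives $c\le E(v),E(\omega)\le C$, $\|\mathbb D\|_{\rm op}\le C$ and $\|\iota\|\le C\tau$.

Write $|f|^2=\langle f,\Gamma f\rangle$ for $f\in\mathcal H$. The Cauchy–Schwarz inequality yields $y\otimes y\le\Gamma$ and
$$
|\langle K_1\theta,f\rangle|\le C\|\theta\|\,|f|,\qquad|\langle K_2\theta,a\rangle|\le C\|\theta\|N(a),\qquad|ay|\le N(a). \tag{A6}
$$
It follows from (A5) that $\|\langle\eta,f\rangle\|_2\le C|f|$ and $\|\langle\xi,a\rangle\|_2\le CN(a)$.

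Let $\varrho=C_0(\gamma m)^{-1/2}$, where $C_0=C_0(p,\kappa)\ge1$ is chosen below. Since $m^{-1/2}\le\gamma^6$, we have $\varrho\le C\gamma$ and $\varrho^2\le C\gamma m^{-1/2}$. We may assume that $m$ exceeds a constant, because otherwise Proposition 2 holds with $\Omega$ empty. Let $\Omega_0=\{\mathsf P_m\tau^p\le\gamma^{-p/2}\}$, which has probability at least $1-\kappa\gamma$.

**Lemma A1.** *Let $\zeta$ be any square integrable function of $X$ with values in a separable Hilbert space, let $j\in\{1,2\}$, and put*
$$
e(\zeta)=\sup_{\|\theta\|\le\varrho}\|\mathsf P_m\{g_j(\theta)\zeta\}-\mathsf P_m\zeta-E\{\ell_j(\theta)\zeta\}\| .
$$
*Then $\|1_{\Omega_0}e(\zeta)\|_2\le C\gamma m^{-1/2}\|\zeta\|_2$. Consequently,*
$$
\Big\|1_{\Omega_0}\sup_{\|\theta\|\le\varrho}\|\mathsf P_m\{g_j(\theta)\zeta\}-E\zeta\|\,\Big\|_2\le C\varrho\|\zeta\|_2. \tag{A7}
$$

*Proof.* Let $T=\gamma^{-1/2}m^{1/p}$, so that $\varrho T=C_0\gamma$ and $T^p\ge m$. On $\Omega_0$, every observation has $\tau\le T$, and $\mathsf P_m\tau^4\le T^4/m$. By (A4), replacing $g_j$ with $1+\ell_j$ costs at most
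$$
C\varrho^2(\mathsf P_m\tau^4)^{1/2}(\mathsf P_m\|\zeta\|^2)^{1/2}\le C\gamma^2m^{-1/2}(\mathsf P_m\|\zeta\|^2)^{1/2}.
$$
Write $\ell_j(\theta)=\langle\phi,\theta\rangle$ with $\|\phi\|\le C\tau$. On $\Omega_0$, the remaining error is at most
$$
\varrho\,\|(\mathsf P_m-E)(1_{\{\tau\le T\}}\zeta\otimes\phi)\|+C\varrho\,E(1_{\{\tau>T\}}\tau\|\zeta\|),
$$
where the first norm is the Hilbert–Schmidt norm. The first term has $L^2$ norm at most $C\varrho Tm^{-1/2}\|\zeta\|_2$. The second is at most $C\varrho T^{1-p/2}\|\zeta\|_2\le C\varrho Tm^{-1/2}\|\zeta\|_2$. This proves the first claim. The second follows because $\|\mathsf P_m\zeta-E\zeta\|_2\le m^{-1/2}\|\zeta\|_2$ and $\|E\{\ell_j(\theta)\zeta\}\|\le C\varrho\|\zeta\|_2$. ∎

**Lemma A2.** *Let $\hat\theta=(\hat h,\hat\Delta)=(\hat\mu-\mu,\hat{\mathscr R}-\mathscr R)$. There is an event $\Omega_1\subset\Omega_0$, determined by the sample and of probability at least $1-C\gamma$, on which $\|\hat\theta\|\le\varrho$ and*
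$$
\sup_{\|\theta\|\le\varrho}\big[|\mathsf P_m\{g_1(\theta)v\}-Ev|+|\mathsf P_m\{g_2(\theta)\omega\}-E\omega|\big]\le C\varrho. \tag{A8}
$$
*Moreover, for every $f\in\mathcal H$,*
$$
\|1_{\Omega_1}(\hat\theta-\mathsf P_m\iota)\|_2\le C\gamma m^{-1/2},\qquad\|1_{\Omega_1}\langle\hat h-\mathsf P_m\eta,f\rangle\|_2\le C\gamma m^{-1/2}|f|. \tag{A9}
$$

*Proof.* Put $x=(\gamma m)^{-1/2}$. Consider $\zeta\in\{v,u\}$ with $j=1$, and $\zeta\in\{\omega,\omega Y,\psi\}$ with $j=2$. Let $\Omega_1$ be the part of $\Omega_0$ on which $\|\mathsf P_m\zeta-E\zeta\|\le x$ and $e(\zeta)\le m^{-1/2}$ in all five cases. Chebyshev's inequality and Lemma A1 give the probability bound. On $\Omega_1$ we have $\|\mathsf P_m(g_j\zeta)-E\zeta\|\le C\varrho$ throughout $\|\theta\|\le\varrho$, which includes (A8).

On this ball the negative gradients of the two empirical objective functions are
$$
\mathsf P_m\{g_1(u-vh)\}=\mathsf P_mu-\mathscr Dh+e_1,
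$$
$$
\mathsf P_m[g_2\{\psi-2\omega Y\odot h+\omega(h\otimes h-\Delta)\}]=\mathsf P_m\psi-\mathbb Dh-\mathfrak D\Delta+e_2,
$$
where $\|e_1\|\le e(u)+C\varrho^2$ and $\|e_2\|\le e(\psi)+C\varrho^2$. For large $m$, both $\|\mathsf P_mu+e_1\|$ and $\|\mathsf P_m\psi+e_2\|$ are at most $3x$.

The first negative gradient thus points strictly inwards on the sphere $\|h\|=4\kappa x$, and by convexity $\hat h$ lies inside that sphere. Let $C_1=C_1(p,\kappa)$ bound $\|\mathbb D\|_{\rm op}$. The same argument places $\hat\Delta$ inside the sphere of radius $4\kappa(1+\kappa C_1)x$. We choose $C_0=4\kappa(2+\kappa C_1)$. Both gradients vanish at $\hat\theta$, and inverting $\mathscr D$ and $\mathfrak D$ gives the first bound in (A9).

For the second bound, write $O_2(z)$ for a variable whose $L^2$ norm on the event under consideration is at most $Cz$. Apply Lemma A1 with $\zeta=\langle u,f\rangle$, and then use (A6), the first bound in (A9), and (A5):
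$$
\begin{aligned}
\mathsf P_m\{g_1(\hat\theta)v\}\langle\hat h,f\rangle&=\mathsf P_m\{g_1(\hat\theta)\langle u,f\rangle\}\\
&=\langle\mathsf P_mu+K_1\hat\theta,f\rangle+O_2(\gamma m^{-1/2}|f|)\\
&=E(v)\langle\mathsf P_m\eta,f\rangle+O_2(\gamma m^{-1/2}|f|).
\end{aligned}
$$
Now use (A8) and $\|\langle\mathsf P_m\eta,f\rangle\|_2\le Cm^{-1/2}|f|$. ∎

*Proof of Proposition 2.* Apply Lemma A2 to the whole sample and to each $I_k$, and let $\Omega$ be the intersection of the four events. The radius $\varrho$ for sample size $m/3$ exceeds that for $m$, so $\hat\theta$ lies in all the balls concerned.

Let $\mathsf P^k$ denote the average over $I_k$. Let $h_k$ equal $\hat\mu_k-\mu$ on the event belonging to $I_k$, and zero elsewhere. The $h_k$ are independent, and $E\langle h_k,f\rangle^2\le C|f|^2/m$ by (A9). Summing this bound over $f=a\Gamma^{1/2}f_l$, for an orthonormal basis $(f_l)$ of $\mathcal H$, gives
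$$
E|ah_k|^2\le CN(a)^2/m. \tag{A10}
$$
On $\Omega$, with $g=g_2(\hat\theta)$, definition (1) becomes
$$
\begin{aligned}
\mathsf P_m(g\omega)\langle\tilde{\mathscr R}-\mathscr R,a\rangle={}&\mathsf P_m(g\langle\psi,a\rangle)-\frac13\sum_k\sum_{j\ne k}\mathsf P^k(g\omega\langle Y,ah_j\rangle)\\
&+\frac13\sum_k\mathsf P^k(g\omega)\langle h_{k+1},ah_{k+2}\rangle .
\end{aligned}
$$
Put $z=\gamma m^{-1/2}N(a)$. By Lemma A1, (A6) and (A9), the first term on the right is $\langle\mathsf P_m\psi+K_2\mathsf P_m\iota,a\rangle+O_2(z)$.

In the second term, condition on $I_j$ and apply (A7) to $I_k$ with $\zeta=\omega\langle Y,ah_j\rangle$, whose conditional $L^2$ norm is at most $|ah_j|$. Because (A7) is uniform in $\theta$, the dependence of $\hat\theta$ on both parts does not matter. By (A10), and then (A9) with $f=ay$,
$$
\mathsf P^k(g\omega\langle Y,ah_j\rangle)=\langle ay,h_j\rangle+O_2(z)=\langle ay,\mathsf P^j\eta\rangle+O_2(z).
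$$
The second term is therefore $-\langle2y\odot\mathsf P_m\eta,a\rangle+O_2(z)$.

In the third term, $\mathsf P^k(g\omega)\le C$ by (A8). Independence and (A10) give $E\langle h_{k+1},ah_{k+2}\rangle^2\le CN(a)^2/m^2$, so this term is $O_2(z)$.

By (A5), the three terms sum to $E(\omega)\langle\mathsf P_m\xi,a\rangle+O_2(z)$. The result follows from (A8) and $\|\langle\mathsf P_m\xi,a\rangle\|_2\le Cm^{-1/2}N(a)$. ∎

### The two-sample statistic

*Proof of Theorem 1.* We may assume that $\Lambda$ is smaller than a suitable constant.

*Step 1: reduction.* Let $V_b$ be the difference between the averages of the influence functions over the $b$th blocks. Let $M_b=D_b-\delta-V_b$ when the events of Proposition 2 hold for both blocks, and $M_b=0$ otherwise. Replacing every $D_b$ by $\delta+V_b+M_b$ changes probabilities by at most $CB\gamma$, and we make this replacement. The pairs $(V_b,M_b)$ are independent and identically distributed, and $V_b$ is centred with covariance $B\Sigma$. By Condition 2, (A1) and Proposition 2,
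$$
\|\langle V_b,a\rangle\|_p^2\le CB\langle a,\Sigma a\rangle,\qquad E\langle M_b,a\rangle^2\le CB\gamma^2\langle a,\Sigma a\rangle\qquad(a\in\mathcal V). \tag{A11}
$$
Apply $\sigma^{-1/2}\mathfrak A^{1/2}$, whose range lies in $\mathcal V$, to all vectors. We may then suppose that $\mathfrak A=I$, $\operatorname{tr}(\Sigma^2)=1$ and $\nu=\|\delta\|^2$, and that (A11) holds for all $a\in\mathcal S$. Put $\vartheta^2=1+\langle\delta,\Sigma\delta\rangle\le1+\nu$.

*Step 2: removal of the remainders.* For $b\ne b'$, independence and (A11) give
$$
\|\langle M_b,V_{b'}\rangle\|_2\le CB\gamma,\qquad\|\langle M_b,M_{b'}\rangle\|_2\le CB\gamma^2,\qquad\|\langle\delta,M_b\rangle\|_2\le CB^{1/2}\gamma\vartheta .
$$
Let $U(x)=\{B(B-1)\}^{-1}\sum_{b\ne b'}\langle x_b,x_{b'}\rangle$, and write $\epsilon V=(\epsilon_bV_b)_b$. Then
$$
\|Q-\nu-2\langle\delta,\bar V\rangle-U(V)\|_2\le CB\gamma\vartheta, \tag{A12}
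$$
$$
\|Q(\epsilon)-U(\epsilon V)\|_2\le C(B\gamma\vartheta+B^{-1/2}\vartheta+\nu/B). \tag{A13}
$$
In (A13) we used the orthogonality of the products $\epsilon_b\epsilon_{b'}$ to bound the terms $\nu+\langle\delta,V_b+V_{b'}\rangle$. Also, $\|U(V)\|_2=\|U(\epsilon V)\|_2\le2$.

*Step 3: Gaussian replacement.* Let $\epsilon'$ be an independent copy of $\epsilon$, and consider
$$
T_1=\{2\langle\delta,\bar V\rangle+U(V)\}/\vartheta,\qquad T_2=\{U(\epsilon V),U(\epsilon'V)\}.
$$
These are functions of the independent centred vectors $V_b$ and $(\epsilon_bV_b,\epsilon_b'V_b)$, respectively, and are affine in each vector. Following Lindeberg's method, replace the vectors one at a time by Gaussian vectors with the same covariance. For $T_2$ the two Gaussian components are independent.

At step $b$, each coordinate has the form $x+\langle z_b,k\rangle$, where $z_b$ is the component being replaced and $(x,k)$ is independent of the vector being replaced. For $T_2$,
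$$
k=2\{B(B-1)\}^{-1}\sum_{b'\ne b}z_{b'} .
$$
For $T_1$, one adds $2\delta/B$ to this expression and divides by $\vartheta$. In both cases $E\langle k,\Sigma k\rangle\le CB^{-2}$. Expanding in eigenvectors of $\Sigma$, and using Minkowski's inequality, (A1) and (A11), gives $\|\langle k,\Sigma k\rangle\|_{p/2}\le CB^{-2}$. Hence
$$
E|\langle z_b,k\rangle|^p\le CB^{-p/2},
$$
both for the original and for the Gaussian $z_b$.

Let $f$ and its derivatives up to order three be bounded by one. Its second-order Taylor remainder at an increment $t$ is at most $C\|t\|^p$, and the first- and second-order terms have matching expectations. The total change in $Ef(T_1)$ or $Ef(T_2)$ is therefore at most $CB^{1-p/2}$.

For independent Gaussian $G_b$ with covariance $B\Sigma$, the mean $\bar G$ has the law of $G$, and
$$
U(G_1,\dots,G_B)=\frac B{B-1}\Big(\|\bar G\|^2-B^{-2}\sum_b\|G_b\|^2\Big).
$$
The subtracted term has mean $\operatorname{tr}\Sigma$ and variance $2/B$. So $U(G_1,\dots,G_B)$ is within $CB^{-1/2}$ of $\|\bar G\|^2-\operatorname{tr}\Sigma$ in $L^2$.

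Together with (A12), this shows that the expectations of $f\{(Q-\nu)/\vartheta\}$ and $f\{(Q_\delta^\circ-\nu)/\vartheta\}$ differ by at most $C\Lambda$. The variance of $Q^\circ_\delta/\vartheta$ is at least 2. Smoothing an indicator at scale $x\le1$ and using (A2) bounds the Kolmogorov distance by $C(\Lambda x^{-3}+x^{1/2})$. The choice $x=\Lambda^{2/7}$ proves (2).

In the same way, (A13) shows that the joint distribution function of $\{Q(\epsilon),Q(\epsilon')\}$ is uniformly within
$$
d=C\{(1+\nu)\Lambda\}^{1/7}
$$
of that of two independent copies of $Q_0^\circ$.

*Step 4: the case $1+\nu\le\Lambda^{-1/2}$.* Let $F$ be the distribution function of $Q_0^\circ$, which is continuous by (A2). Let $\hat F$ be the conditional distribution function of $Q(\epsilon)$ given the data. Expanding the square, as in Hoeffding (1952), gives $E\{\hat F(t)-F(t)\}^2\le3d\le C\Lambda^{1/14}$ for every $t$.

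Take $x=\Lambda^{1/42}$ and choose $t_\pm$ with $F(t_\pm)=1-\alpha\pm x$. Except with probability $Cd/x^2\le Cx$, we have $|\hat F(t_\pm)-F(t_\pm)|<x$. The test then rejects if $Q>t_+$ and accepts if $Q\le t_-$. In view of (2), it remains to bound $\operatorname{pr}(t_-<Q_\delta^\circ\le t_+)$.

Write $Q_0^\circ=\sum_k a_k(z_k^2-1)$, with independent standard normal $z_k$ and $\sum a_k^2=1$. Its squared gradient $4\sum a_k^2z_k^2$ has $L^2$ norm at most $4\sqrt3$. Apply the Gaussian Poincaré inequality, $\operatorname{var}(f)\le E\|\nabla f\|^2$, to $Q_0^\circ$ truncated to $[t_-,t_+]$. With the Cauchy–Schwarz inequality, this gives
$$
(t_+-t_-)^2F(t_-)\{1-F(t_+)\}\le4\sqrt3\,(2x)^{1/2}.
$$
Thus $t_+-t_-\le Cx^{1/4}$, and (A2) bounds the required probability by $Cx^{1/8}$. This proves (3) in the present case.

*Step 5: the case $1+\nu>\Lambda^{-1/2}$.* By (A12) and (A13), $\|Q-\nu\|_2\le C\nu^{1/2}$ and $\|Q(\epsilon)\|_2\le C(\nu^{1/2}+\nu/B)$. Comparing both variables with $\nu/2$ gives
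$$
E(\hat\pi)=\operatorname{pr}\{Q(\epsilon)\ge Q\}\le C(\nu^{-1}+B^{-2})\le C\Lambda^{1/2}.
$$
Hence $\operatorname{pr}(\hat\pi>\alpha)\le C\Lambda^{1/2}$. Since $|q_\alpha|\le C$ and $\operatorname{var}(Q^\circ_\delta)\le2+4\nu$, we also have $\operatorname{pr}(Q_\delta^\circ\le q_\alpha)\le C/\nu\le C\Lambda^{1/2}$. This completes the proof of (3). ∎

*Proof of Corollary 1.* In (i), $Q_\delta^\circ+L$ has exactly the stated distribution.

In (ii), given $\hat W$, we have $Q_0^\circ=\sum_la_l(z_l^2-1)$, where the $a_l$ are the eigenvalues of $\hat W^{-1}W$. Its $L^2$ distance from $\sum_l(z_l^2-1)$ is $(2L\Xi)^{1/2}$. Divide by $L^{1/2}$ and apply (A2) and Chebyshev's inequality. The Kolmogorov distance is at most $C(x^{1/2}+\Xi/x^2)$, and we take $x=\Xi^{2/5}$.

In (iii), changing the weight changes $Q$ by at most
$$
2\|\hat{\mathfrak A}-\mathfrak A(W)\|_{\rm op}\Big(\|\bar D\|^2+B^{-2}\sum_b\|D_b\|^2\Big).
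$$
For an orthonormal basis $(a_l)$ of $\mathcal S$, we have $\sum_lN(a_l)^2\le E\|\psi\|^2+(\operatorname{tr}\Gamma)^2\le C$. Proposition 2 therefore gives $E\|M_b\|^2\le C\gamma^2/m$. As $B\gamma\to0$, the expression in parentheses is $O_p(1/n_1)$, and (i) applies. ∎

*Proof of Proposition 3.* The $2B$ centred blocks are independent and identically distributed, and (1) is translation invariant. Interchanging the $b$th pair of blocks thus preserves the joint law and $\mathfrak A$, and changes the sign of $D_b$. So $\hat\pi$ is the $p$-value of a randomization test over a finite group that preserves the law. Within each orbit of the group, a fraction at most $\alpha$ of the points have $\hat\pi\le\alpha$. ∎

### Symmetric laws

**Lemma A3.** *Let $\rho(t)=t$, and let $\mathsf P$ be symmetric about $\mu$ and satisfy Condition 1. For $j\in\{2,p\}$ and all $a\in\mathcal S$,*
$$
c\|\langle\psi,a\rangle\|_j\le\|\langle\xi,a\rangle\|_j\le C\|\langle\psi,a\rangle\|_j .
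$$
*Thus, up to a change of $\kappa$, Condition 2 may be stated with $\psi$ in place of $\xi$.*

*Proof.* By symmetry $\mathbb D=0$, so $\xi=\mathfrak D^{-1}\psi$. Here $\mathfrak D=E(\omega)I-K$ with $K=E(\omega\,\psi\otimes\psi)$, and $\|\psi\|=1$. Hence $\|Ka\|\le C\|\langle\psi,a\rangle\|_2$, and $\psi=E(\omega)\xi-K\xi$. Since $K$ commutes with $\mathfrak D$,
$$
\langle K\xi,a\rangle=\langle\xi,Ka\rangle=\langle\psi,K\mathfrak D^{-1}a\rangle .
$$
The middle expression is bounded in absolute value by $C\|\langle\psi,a\rangle\|_2$, and the last by $C\|\langle\xi,a\rangle\|_2$. Both inequalities follow. ∎

*Proof of Theorem 2.* We use the mixture method (Ingster & Suslina, 2003), with a perturbation whose dispersion operator can be computed exactly. The symbol $E$ refers to $\mathsf P$.

The functions $\langle\psi,\mathscr U_l\rangle$ span an $L$-dimensional subspace of $L^2(\mathsf P)$, by Lemma A3. Let $g$ be uniform on the sphere of radius $\varepsilon$ in this subspace, where $\varepsilon$ is below a small constant. Let $[g]$ be $g$ truncated to $[-1/4,1/4]$, and put $\tilde g=[g]-E[g]$. The map $g\mapsto\tilde g$ is odd and 1-Lipschitz in $L^2(\mathsf P)$, and $|\tilde g|\le1/2$. Define
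$$
\Delta_g=\frac{E(\tilde g\psi)}{E\{(1+\tilde g)\omega\}},\qquad\frac{d\mathsf P_g}{d\mathsf P}\propto(1+\tilde g)\frac{\|Z-\Delta_g\|}{\|Z\|}.
$$
The density is even in $Y$, so $\mathsf P_g$ has centre $\mu$. Its dispersion is $\mathscr R+\Delta_g$, because the mean score at that operator is proportional to $E\{(1+\tilde g)\omega(Z-\Delta_g)\}=0$.

We first check the conditions. We have $\|\Delta_g\|\le C\varepsilon$ and $|\langle\Delta_g,a\rangle|\le C\varepsilon\|\langle\psi,a\rangle\|_2$. As $\omega\le\kappa$, for small $\varepsilon$ the density lies in $[1/4,4]$ and $\|Z-\Delta_g\|/s$ lies in $[1/2,2]$. So $\tau$ and $\Gamma$ increase by at most bounded factors. The integrands of the two Hessians are nonnegative operators; that of $\mathscr D$ is unchanged, and that of $\mathfrak D$ changes by $O(\varepsilon)$ in operator norm. Hence Condition 1 persists. The new score is
$$
\frac{s}{\|Z-\Delta_g\|}(\psi-\omega\Delta_g),
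$$
so the $L^2$ and $L^p$ norms of its projections are within constant factors of those of $\psi$. By Lemma A3, Condition 2 persists, and $cL^{1/2}\le\sigma\le CL^{1/2}$ at $(\mathsf P,\mathsf P_g)$.

Next we bound $\nu$. Write $g=\langle\psi,a\rangle$ with $a$ in the span of the $\mathscr U_l$. Since $\|g\|_p\le C\varepsilon$,
$$
\langle\Delta_g,a\rangle\ge cE([g]g)\ge c(\varepsilon^2-C\varepsilon^p)\ge c\varepsilon^2/2 .
$$
At $(\mathsf P,\mathsf P)$ we have $\langle a,\Sigma a\rangle\le C\varepsilon^2/n$. The Cauchy–Schwarz inequality then gives
$$
\nu\ge\langle\Delta_g,a\rangle^2/\langle a,\Sigma a\rangle\ge cn\varepsilon^2. \tag{A14}
$$
Apply (A3) to $g\mapsto E(\tilde g\langle\psi,a_l\rangle)$, and sum over an orthonormal basis $(a_l)$ of $\mathcal S$. Writing $E_g$ for the average over $g$, we obtain
$$
E_g\|\Delta_g\|^2\le C\varepsilon^2/L. \tag{A15}
$$

For (i), take $\varepsilon=c_1L^{1/4}n^{-1/2}\le c_1$, and let $d\tilde{\mathsf P}_g=(1+\tilde g)\,d\mathsf P$. For an independent copy $g'$ of $g$, the second moment of the likelihood ratio of $E_g\tilde{\mathsf P}_g^{\otimes n}$ to $\mathsf P^{\otimes n}$ is
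$$
E_{g,g'}\{1+E(\tilde g\tilde g')\}^n\le E_{g,g'}\exp\{nE(\tilde g\tilde g')\}\le\exp(Cn^2\varepsilon^4/L)=\exp(Cc_1^4),
$$
by (A3) with $g'$ held fixed. The Hellinger distance between $\mathsf P_g$ and $\tilde{\mathsf P}_g$ is at most $C\|\Delta_g\|$. By (A15), the average total variation distance between their $n$-fold products is at most $Cn^{1/2}\varepsilon L^{-1/2}\le Cc_1$. For small $c_1$, therefore, the power of any level $\alpha$ test, averaged over $g$, is at most $\alpha+\beta$. Some $g$ has power no larger than this average, and (A14) gives $\nu\ge cc_1^2L^{1/2}$.

For (ii), take $\varepsilon=k_nL^{1/4}n^{-1/2}$, where $k_n\to\infty$ so slowly that $\varepsilon\to0$ and $k_n=o(L^{1/4})$. Choose $g$ with $\|\Delta_g\|^2\le C\varepsilon^2/L$. Then $\nu/\sigma\ge ck_n^2\to\infty$, while $n\|\delta\|^2\le Ck_n^2L^{-1/2}\to0$. ∎

*Proof of Proposition 4.* In this proof constants may depend on the law but not on $a$. Fix $2<p<\min(q,3)$. Since the densities are bounded and infinitely many $\lambda_k$ are positive, $\|X_0\|$ has all negative moments. Proposition 1 gives Condition 1 and shows that $\omega$ is of exact order $(1+r^2)^{-1}$. Consequently,
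$$
\frac{c}{(1+S^2)(1+\|X_0\|^2)}\le\omega\le\frac{C\max(1,\|X_0\|^{-2})}{1+S^2}. \tag{A16}
$$

Let $\mathscr C$ be the covariance operator of $X_0$, and put $\varsigma^2=\operatorname{tr}(\mathscr Ca\mathscr Ca)$ and $T=\langle X_0,aX_0\rangle-\operatorname{tr}(a\mathscr C)$. Bounded densities imply $\inf_k\operatorname{var}(\beta_k^2)>0$, so $\|T\|_2\ge c\varsigma$. Whittle's (1960) inequality bounds the $L^q$ norm of a centred quadratic form in independent variables with bounded moments of order $2q$ by a multiple of the Frobenius norm of its matrix. Thus $\|T\|_q\le C\varsigma$.

Now $\langle\psi,a\rangle=\omega\Pi$, where
$$
\Pi=S^2T+d(S),\qquad d(S)=S^2\operatorname{tr}(a\mathscr C)-\langle\mathscr R,a\rangle .
$$
Given $S$, the $L^2$ and $L^q$ norms of $\Pi$ are both of exact order $S^2\varsigma+|d(S)|$. By Hölder's inequality, there is a constant $t$ such that the event $\{\|X_0\|\le t\}$ carries at least half of $E(\Pi^2\mid S)$. Use this with the lower bound in (A16), and Hölder's inequality with the upper bound. The conditional $L^2$ and $L^p$ norms of $\langle\psi,a\rangle$ are then both of exact order
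$$
\{S^2\varsigma+|d(S)|\}/(1+S^2).
$$
The variable $d(S)/(1+S^2)$ lies in a fixed space of bounded random variables of dimension at most two, on which the $L^2$ and $L^p$ norms are equivalent. Therefore $\varsigma+\|\langle\psi,a\rangle\|_p\le C\|\langle\psi,a\rangle\|_2$.

Finally, $\omega\le Cv$, so
$$
\langle f,\Gamma f\rangle\le CE(\langle X_0,f\rangle^2\|X_0\|^{-2})\le C\|\langle X_0,f\rangle\|_4^2\le C\langle f,\mathscr Cf\rangle .
$$
Hence $\operatorname{tr}(\Gamma a\Gamma a)\le C\varsigma^2$, and Lemma A3 gives Condition 2. ∎

## References

Bai, Z. & Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* **6**, 311–29.

Boente, G., Rodriguez, D. & Sued, M. (2018). Testing equality between several populations covariance operators. *Ann. Inst. Statist. Math.* **70**, 919–50.

Boente, G., Rodriguez, D. & Sued, M. (2019). The spatial sign covariance operator: asymptotic results and applications. *J. Mult. Anal.* **170**, 115–28.

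Box, G. E. P. (1953). Non-normality and tests on variances. *Biometrika* **40**, 318–35.

Canay, I. A., Romano, J. P. & Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* **85**, 1013–30.

Carbery, A. & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–48.

Cardot, H. & Godichon-Baggioni, A. (2017). Fast estimation of the median covariation matrix with application to online robust principal components analysis. *Test* **26**, 461–80.

Chen, S. X. & Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**, 808–35.

Fremdt, S., Steinebach, J. G., Horváth, L. & Kokoszka, P. (2013). Testing the equality of covariance operators in functional samples. *Scand. J. Statist.* **40**, 138–52.

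Hagrass, O., Sriperumbudur, B. K. & Li, B. (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.* **52**, 1076–101.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23**, 169–92.

Huang, K. H., Liu, X., Duncan, A. B. & Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

Ingster, Yu. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Kim, I. & Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* **30**, 683–711.

Kraus, D. & Panaretos, V. M. (2012). Dispersion operators and resistant second-order functional data analysis. *Biometrika* **99**, 813–32.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. Providence: American Mathematical Society.

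Newey, W. K. & Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Panaretos, V. M., Kraus, D. & Maddocks, J. H. (2010). Second-order comparison of Gaussian random functions and the geometry of DNA minicircles. *J. Am. Statist. Assoc.* **105**, 670–82.

Paparoditis, E. & Sapatinas, T. (2016). Bootstrap-based testing of equality of mean functions or equality of covariance operators for functional data. *Biometrika* **103**, 727–33.

Wang, R. & Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* **109**, 1117–32.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Prob. Appl.* **5**, 302–5.

Zhou, Y., Yang, J. & Yao, F. (2025). Covariance test for discretely observed functional data: when and how it works? arXiv:2507.04962.
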